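# Polytopes Skip Dimensions: Cellular Liftings and a Conjecture of Grünbaum

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph of a convex polytope does not determine its dimension. Grünbaum conjectured in 1967 that the possible dimensions form an interval: a complex that is the $k$-skeleton of polytopes of two dimensions should be the $k$-skeleton of a polytope of every dimension in between. We disprove this for every $k\ge1$. In particular, there is a graph that is the graph of a $15$-polytope and of a $54$-polytope, but of no $33$-polytope. The set of dimensions can have arbitrarily many gaps, and the ratio between the two ends of a gap can be arbitrarily large. Our approach treats a polytope as a skeleton-preserving lifting of a graph, whose higher cells are designed separately from its edges. We lift one graph, built from a polynomial code, in two different ways. In the dimensions between the two liftings, any polytope with this graph would violate the Upper Bound Theorem.

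## 1 Introduction

A graph can be the graph of polytopes of several dimensions. For $n\ge5$, the complete graph $K_n$ occurs in dimensions $4,\dots,n-1$ [7], and the graph of the $n$-cube occurs in dimensions $4,\dots,n$ [10]. The classical obstructions act from one side only. Connectivity bounds the dimension from above, while non-embeddability in a sphere bounds it from below. Grünbaum [8] conjectured that no dimension is ever skipped, for graphs or for higher skeleta; see also the survey [1]. To our knowledge, the conjecture has remained open for every $k\ge1$.

Our construction has a parallel in work on graph neural networks. Bodnar et al. [3] study *skeleton-preserving liftings*, which keep a graph intact and attach higher cells to chosen substructures. They exploit a basic difference between simplices and general cells: the dimension of a simplex is fixed by its number of vertices, whereas the dimension of a cell is not. The same difference appears in our construction. A few coordinates are reserved for fixing the skeleton, and the others are used to attach cells to prescribed vertex sets. In high dimensions, each set becomes a single facet. In low dimensions, the same set is spread over several facets around a common face. For suitable sets, there is a range of intermediate dimensions in which no lifting exists.

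**Main Contributions** We give a sufficient condition for a complex built from a set system to be the $k$-skeleton of a simplicial $d$-polytope (Theorem 8). We use it to show that for every $d\ge15$ some graph is polytopal in dimensions $d$ and $3d+9$, but not in dimension $2d+3$ (Corollary 16). For every $k\ge1$, we then obtain $k$-skeleta with any number of arbitrarily long gaps (Theorem 17). The gaps persist, slightly shortened, if polytopes are replaced by simplicial spheres (Theorem 15).

## 2 Background

All polytopes are convex, and a $d$-polytope has dimension $d$. We refer to [8] for standard facts.

**Definition 1.** The **$k$-skeleton** of a polytope is the complex of its faces of dimension at most $k$. A **polytopal lifting** of a $k$-dimensional complex $K$ is a polytope whose $k$-skeleton is isomorphic to $K$. The **range** $R(K)$ is the set of dimensions of the polytopal liftings of $K$.

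For a graph, $R(K)$ is the polytopality range of [16].

**Example 2.** Write $\gamma_d(t)=(t,t^2,\dots,t^d)$ for the moment curve. Affine functions on $\mathbb R^d$ correspond to polynomials in $t$ of degree at most $d$, so any $d+1$ points of the curve are affinely independent. If $d\ge4$, the polynomial $(t-a)^2(t-b)^2$ shows that any two points of a finite subset of the curve span an edge of its convex hull. This gives the liftings of $K_n$ mentioned above.

**Conjecture 3** (Grünbaum [8]). *If $d'\le d\le d''$ and $d',d''\in R(K)$, then $d\in R(K)$.*

We need two classical theorems. Let $P\subset\mathbb R^d$ be a $d$-polytope. A point is **beneath** a facet if it lies strictly on the same side of the facet's hyperplane as the interior of $P$. It is **beyond** the facet if it lies strictly on the other side.

**Theorem 4** (Beneath–beyond [8, Section 5.2]). *Let $v\notin P$ lie on no facet hyperplane. The proper faces of $\operatorname{conv}(P\cup\{v\})$ are:*

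1. *the faces of $P$ that lie in a facet which $v$ is beneath;*
2. *the pyramids $\operatorname{conv}(G\cup\{v\})$, where the possibly empty face $G$ of $P$ lies both in a facet which $v$ is beneath and in a facet which $v$ is beyond.*

**Theorem 5** (Upper Bound Theorem, weak form [15]). *For each $d$ there is a constant $C_d$ such that a polytope with $n\ge1$ vertices and dimension at most $d$ has at most $C_d\,n^{\lfloor d/2\rfloor}$ faces.*

## 3 Skeleton-Preserving Liftings to Polytopes

**Overview** This section associates a skeleton with any set system. We give a sufficient condition and a necessary condition for lifting it to a given dimension. Section 4 applies both to one family of set systems. Proofs are collected in Appendix A.

Throughout, $k\ge1$ is fixed and $\kappa=2k+2$.

**Definition 6.** A **set system** $\mathcal H=(B,\mathcal S)$ is a finite set $B$ with a family $\mathcal S$ of subsets. An element of $S\in\mathcal S$ is **private** if it belongs to no other member of $\mathcal S$. The **apex complex** $K_k(\mathcal H)$ has vertex set $B\sqcup\{v_S:S\in\mathcal S\}$. Its faces are

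1. the subsets of $B$ with at most $k+1$ elements;
2. the sets $\sigma\cup\{v_S\}$ with $\sigma\subseteq S$ and $|\sigma|\le k$.

The graph of $K_k(\mathcal H)$ is a clique on $B$ together with independent vertices $v_S$, where $v_S$ has neighbourhood $S$.

To lift this complex, we put the first $\kappa$ coordinates of the elements of $B$ on the moment curve. This fixes the $k$-skeleton on $B$, whatever the other coordinates are. The next definition says what those other coordinates must achieve.

**Definition 7.** Let $d\ge\kappa+2$. A **cell model** of $\mathcal H$ in dimension $d$ consists of points
$$x_b=(\gamma_\kappa(t_b),z_b)\in\mathbb R^\kappa\times\mathbb R^{d-\kappa}\qquad(b\in B)$$
with distinct parameters $t_b$, together with an affine map $h^S=(h^S_1,\dots,h^S_J):\mathbb R^d\to\mathbb R^J$ for each $S\in\mathcal S$. Here $J\ge1$ may depend on $S$. We require the following for every $S$.

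- **(M1)** We have $h^S_j(x_b)\ge0$ for all $j$ and $b$, with strict inequality when $b\notin S$.
- **(M2)** The **core** $\{b:h^S(x_b)=0\}$ has at least $k+2$ elements, one of which is private to $S$. Its points have an affine span of dimension $d-J$.
- **(M3)** For each $j$, some $h^S(x_b)$ is a positive multiple of the $j$-th unit vector.
- **(M4)** For each $\sigma\subseteq S$ with $|\sigma|\le k$, some $h^S_j$ vanishes at all $x_b$ with $b\in\sigma$.

The model is **upward** if there is one direction in $\{0\}\times\mathbb R^{d-\kappa}$ along which all the functions $h^S_j$ strictly increase.

The functions $h^S_j$ define the facets that surround the core, and the vertices of these facets make up $S$. The facets need not be simplices, so $|S|$ may be much larger than $d$. Placing $v_S$ just outside the core gives the desired skeleton.

**Theorem 8.** *If $\mathcal H$ has a cell model in dimension $d$, then $K_k(\mathcal H)$ is the $k$-skeleton of a simplicial $d$-polytope.*

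Models can be combined without raising the dimension.

**Proposition 9.** *If $\mathcal H_1,\dots,\mathcal H_q$ have upward cell models in dimension $d$, then their disjoint union has a cell model in dimension $d$.*

In the other direction, every lifting has to place many neighbours of a vertex on a common hyperplane. The following observation is classical and underlies the separation arguments in [9, 13].

**Lemma 10.** *Let $v$ be a vertex of a $d$-polytope that is not adjacent to all other vertices. Then some affine function is non-negative on the vertices other than $v$, vanishes on at least $d$ of them, and vanishes on none of them except neighbours of $v$.*

## 4 Lifting a Polynomial Code

Our sets are the words of an integer Reed–Solomon code [17], padded with private elements.

**Definition 11.** Let $p\ge1$, $m\ge2$, $s\ge p+m$ and $M\ge2$ be integers, and put $\ell=s-p$. Let $\mathcal G$ be the set of the $M^m$ polynomials of degree less than $m$ with coefficients in $\{0,\dots,M-1\}$. For $g\in\mathcal G$, put
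$$T_g=\{(i,g(i)):1\le i\le\ell\},\qquad S_g=T_g\sqcup W_g,$$
where the $W_g$ are pairwise disjoint sets of $p$ new elements. The system $\mathcal H(p,m,s)$ consists of the sets $S_g$, each of size $s$, on their union. We write $V=\bigcup_gT_g$.

We suppress $M$ from the notation. Both liftings below work for every $M$, and the obstruction works for all large $M$.

**High Dimensions** We want each $S_g$ to be a facet. The square $(a-g(i))^2$ is non-negative on pairs $(i,a)$ and vanishes exactly on $T_g$, but the face it defines has too large a codimension. We use instead
$$(a-g(i))(a-g(i)+c_i),\qquad 0<c_i<1.$$
This has the same signs at integer values of $a$, and a suitable choice of the $c_i$ supplies the missing rank.

**Theorem 12.** *If $3m+2k+1\le d\le s$, then $\mathcal H(p,m,s)$ has an upward cell model in dimension $d$.*

**Low Dimensions** When $d<p$, private elements alone can span all the facets around the core. The remaining elements of $S_g$ can then be distributed among these facets in small groups.

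**Definition 13.** A **$(k,d)$-cover** of a set $U$ consists of distinct integers $e_1,\dots,e_J\in[\kappa+1,d]$ and subsets $\tau_1,\dots,\tau_J\subseteq U$ such that

1. $2|\tau_j|+2\le e_j$ for all $j$;
2. for $0\le i\le k$, every $i$-element subset of $U$ lies in $\tau_j$ for at least $k-i+1$ indices $j$.

**Theorem 14.** *If $d<p$ and a set of size $s-d-1$ has a $(k,d)$-cover, then $\mathcal H(p,m,s)$ has an upward cell model in dimension $d$. For $k=1$, such a cover exists whenever $d\ge6$ and $s\le\lfloor d^2/4\rfloor+1$.*

**Intermediate Dimensions** By Lemma 10, any lifting to dimension $d$ turns at least $d-p$ elements of each $T_g$ into a face of $\operatorname{conv}V$. As $d$ grows, these faces carry more information about $g$, until they determine it. The exponent in the number of forced faces rises by one per dimension up to $m$, while the exponent in Theorem 5 rises only half as fast. The first exponent therefore overtakes the second, and is later overtaken by it.

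**Theorem 15.** *Fix $p,m,s$ and let $M$ be sufficiently large. Let $\mathcal H'$ be $\mathcal H(p,m,s)$ or its disjoint union with any other set system.*

1. *If $2p+1\le d\le2m-1$, then no $d$-polytope has the graph of $K_k(\mathcal H')$.*
2. *If $2p+3\le d\le2m-1$, then no simplicial $(d-1)$-sphere has this graph either.*

## 5 Counterexamples

### 5.1 Graphs

The three theorems of Section 4 apply to the same system for suitable parameters.

**Corollary 16.** *For every $d\ge15$ there is a graph that is the graph of a simplicial $d$-polytope and of a simplicial $(3d+9)$-polytope, but of no $(2d+3)$-polytope. In particular, Conjecture 3 fails for graphs.*

Table 1 lists some instances for $k=1$. Each follows by substituting the parameters into Theorems 12, 14 and 15 and applying Theorem 8. The last row also uses Proposition 9.

*Table 1: Graphs whose range is not an interval ($M$ large).*

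| Set system | The range contains | The range omits |
|---|---|---|
| $\mathcal H(16,17,54)$ | $15,\ 54$ | $33$ |
| $\mathcal H(16,18,57)$ | $15,\ 57$ | $33,\ 34,\ 35$ |
| $\mathcal H(101,832,2499)$ | $100,\ 2499$ | $203,\dots,1663$ |
| $\mathcal H(41,42,396)\sqcup\mathcal H(130,131,396)$ | $40,\ 129,\ 396$ | $83,\ 261$ |

The graph in the second row is not the graph of any simplicial $34$-sphere.

### 5.2 Higher Skeleta and Many Gaps

**Theorem 17.** *Let $k\ge1$ and $q\ge2$, and let $1=a_1<a_2<\dots<a_q$ be integers with $a_{i+1}>3a_i$. For every sufficiently large $N$ there is a $k$-dimensional simplicial complex $K$ with the following properties.*

1. *For each $i\le q$, $K$ is the $k$-skeleton of a simplicial polytope of dimension $a_iN$.*
2. *For each $i<q$, the range $R(K)$ contains no $d$ with*
$$2a_iN+3\ \le\ d\ \le\ \tfrac23a_{i+1}N-2k-3.$$

For large $N$, the $i$-th excluded interval contains integers and lies between $a_iN$ and $a_{i+1}N$. Hence $R(K)$ has at least $q-1$ gaps, and Conjecture 3 fails for every $k\ge1$. Taking $a_{i+1}/a_i$ large makes the ratio between the ends of the $i$-th gap as large as we wish.

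## 6 Related Work, Discussion and Conclusion

**Dimensional ambiguity** Grünbaum and Motzkin [9] and Klee [13] restricted the dimension of a polytope by counting the components left after deleting vertices from its graph. Their use of independent vertices placed over facets is the closest precursor of Theorem 15. In our setting, a count of this kind only bounds the dimension from below. The private elements are what switch the obstruction off again in small dimensions. Pfeifle, Pilaud and Santos [16] studied polytopality ranges, especially for graph products.

**Skeleton-preserving constructions** Cyclic polytopes [7] and neighbourly cubical polytopes [10] share skeleta with simplices and cubes of higher dimension. Further examples come from projections of deformed products [14, 18]. Our two liftings are constructed independently of each other. From Bodnar et al. [3] we take the term *skeleton-preserving lifting*; they too fix a skeleton and attach non-simplicial cells to selected substructures. We do not use their theorems on colour refinement.

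**Prescribed faces** Exposing faces by squares of polynomials is the standard argument for cyclic polytopes [7]. Quadratic inequalities that hold only because of integrality are familiar from hypermetric inequalities [4]. Dobbins and Lee [5] use a related idea, turning incidence structures into facets, to study transversals of polytopes.

**Reconstruction** A simple polytope is determined, among simple polytopes, by its graph [2, 11]. Yang [19] extended the dual statement to shellable spheres. These results concern uniqueness of a lifting within a class where the dimension is already known.

**Limitations** Our graphs are very large, and we do not determine their ranges completely. We have not tried to minimise the dimensions $15$, $33$ and $54$. In particular, we do not decide whether a graph can be polytopal in dimensions $4$ and $6$ but not in dimension $5$. We also leave open which finite sets of integers occur as ranges.

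**Conclusion** For every $k\ge1$, the dimensions of the polytopes with a given $k$-skeleton need not form an interval. There is no bound on the number of gaps or on their length.

## A Proofs

### A.1 Lifting Results

**Proof of Theorem 8.** Let $Q=\operatorname{conv}\{x_b:b\in B\}$, and identify $b$ with $x_b$. As in all our applications, $\mathcal S$ is understood to be non-empty.

*The skeleton of $Q$.* Let $\sigma\subseteq B$ have at most $k+1$ elements. The polynomial $\prod_{b\in\sigma}(t-t_b)^2$ has degree at most $\kappa$. It therefore gives an affine function of the first $\kappa$ coordinates that vanishes on $\sigma$ and is positive on $B\setminus\sigma$. Thus $\sigma$ is the vertex set of a face.

Any $k+2$ of the points are affinely independent, since their projections to $\mathbb R^\kappa$ are. So the faces of dimension at most $k$ are exactly the simplices on at most $k+1$ elements of $B$.

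*The facets around a core.* Fix $S$ and write $h=h^S$. By (M1)–(M3), the core is the vertex set of the proper face
$$F_S=Q\cap\Big\{\sum_jh_j=0\Big\},$$
and $\dim F_S\ge k+1$. By (M2) and (M3), the map $h$ is onto and $h^{-1}(0)=\operatorname{aff}F_S$. The core and the $J$ points from (M3) affinely span $\mathbb R^d$, so $\dim Q=d$. Omitting the $j$-th of these $J$ points shows that $Q\cap\{h_j=0\}$ is a facet.

An affine function that vanishes on $F_S$ is a linear combination of the $h_j$. If it is non-negative on $Q$, its coefficients are non-negative by (M3). Hence these $J$ facets are the only facets containing $F_S$. By (M1), all their vertices belong to $S$.

*Adding the apexes.* We add the vertices $v_S$ one at a time, maintaining three properties of the current polytope.

- (a) Its $k$-skeleton is the subcomplex of $K_k(\mathcal H)$ induced on its vertices.
- (b) For each untreated $S$, the set $F_S$ is a face, and the facets containing it are the same as in $Q$.
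- (c) The vertex set of each facet lies in $B$, or in $S\cup\{v_S\}$ for some treated $S$.

These hold for $Q$. To treat $S$, take a relative interior point of $F_S$ and move it slightly away from an interior point of the polytope. The resulting point $v_S$ is beyond the facets containing $F_S$ and beneath all the others.

A proper face is the intersection of the facets containing it. Consequently, it lies in a facet not containing $F_S$ if and only if it does not itself contain $F_S$. By Theorem 4, the proper faces of the new polytope are

- the old faces $G$ with $G\not\supseteq F_S$;
- the pyramids with apex $v_S$ over those $G\not\supseteq F_S$ that lie in a facet containing $F_S$.

Since $\dim F_S\ge k+1$, all old faces of dimension at most $k$ survive. By (M4), the new faces of dimension at most $k$ are exactly the simplices $\sigma\cup\{v_S\}$ with $\sigma\subseteq S$ and $|\sigma|\le k$. This proves (a), and (c) is immediate.

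Let $S'\ne S$ be untreated. The facets containing $F_{S'}$ have their vertices in $S'$, so they miss a private vertex of $F_S$. They therefore survive, as does $F_{S'}$. The new facets have their vertices in $S\cup\{v_S\}$, so they miss a private vertex of $F_{S'}$. This proves (b).

*Making the polytope simplicial.* After all sets have been treated, perturb the vertices slightly into general position. Faces that are simplices remain faces. For a small enough perturbation, the vertex set of each new facet is contained in that of an old facet. By (c), every subset of such a set with at most $k+1$ elements already belongs to $K_k(\mathcal H)$. The $k$-skeleton is therefore unchanged. ∎

**Proof of Proposition 9.** For any constant $c$, the map $\gamma_\kappa(t)\mapsto\gamma_\kappa(t+c)$ extends to an affine automorphism of $\mathbb R^\kappa$. We may thus assume that the parameters $t_b$ are distinct across all the models.

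Let $(0,\eta_i)$ be an upward direction of the $i$-th model. Since $d-\kappa\ge2$, we can choose distinct unit vectors $n_1,\dots,n_q\in\mathbb R^{d-\kappa}$. Choose invertible linear maps $A_i$ of this space with $A_i\eta_i=-n_i$. For $\varepsilon>0$, let $D_i$ multiply $n_i$ by $\varepsilon^2$ and its orthogonal complement by $\varepsilon$.

Move the points of the $i$-th model by
$$\Phi_i(y,z)=(y,\ n_i+D_iA_iz),$$
and replace each of its functions $h$ by $h\circ\Phi_i^{-1}$. This preserves (M1)–(M4) within that model.

A point of the $j$-th model now has the form $(y,n_j+O(\varepsilon))$, with $y$ independent of $\varepsilon$. For $j\ne i$, its image under $\Phi_i^{-1}$ is
$$\big(y,\ \varepsilon^{-2}(1-\langle n_i,n_j\rangle)\,\eta_i+O(\varepsilon^{-1})\big).$$
We have $\langle n_i,n_j\rangle<1$, and $(0,\eta_i)$ is upward. So for small $\varepsilon$, every function of the $i$-th model is positive at every point of the other models. This gives (M1) for the union. The cores are unchanged, so (M2)–(M4) hold as well. ∎

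**Proof of Lemma 10.** Let $P$ be the polytope, and let $P'$ be the convex hull of its vertices other than $v$. If $\dim P'<d$, then $P$ is a pyramid with apex $v$, and $v$ is adjacent to all other vertices. Hence $\dim P'=d$.

Since $v\notin P'$, some facet of $P'$ is defined by an affine function $f$ with $f\ge0$ on $P'$ and $f(v)<0$. This facet has at least $d$ vertices. Let $u$ be one of them. Choose an affine function $f_u$ that vanishes at $u$ and is positive at all other vertices of $P$. Then
$$f_u+\frac{f_u(v)}{-f(v)}\,f$$
vanishes at $u$ and $v$, and is positive at every other vertex of $P$. So $uv$ is an edge of $P$. ∎

### A.2 Polynomial Code Results

**Proof of Theorem 12.** Put $c_i=(i/(\ell+1))^{2m-1}\in(0,1)$ for $1\le i\le\ell$. Map $(i,a)\in V$ to the point $\varphi(i,a)\in\mathbb R^{3m-1}$ with coordinates
$$i^j\quad(1\le j\le2m-2),\qquad(2a+c_i)\,i^j\quad(0\le j\le m-1),\qquad a^2+ac_i.$$
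For $g\in\mathcal G$ we have
$$(a-g(i))(a-g(i)+c_i)=(a^2+ac_i)-(2a+c_i)\,g(i)+g(i)^2.$$
Since $\deg g\le m-1$, the right side equals $h_g(\varphi(i,a))$ for an affine function $h_g$ whose coefficient on the last coordinate is $1$. Since $a-g(i)$ is an integer, the left side is zero on $T_g$ and positive on $V\setminus T_g$. Let $H_g$ be the hyperplane $\{h_g=0\}$ of $\mathbb R^{3m-1}$.

*The rank of $T_g$.* Restrict the affine functions on $\mathbb R^{3m-1}$ to $\varphi(T_g)$, and view them as functions of $i$. They include $1,i,\dots,i^{2m-2}$, and also $(2g(i)+c_i)i^j$ for $0\le j\le m-1$. The polynomial $g(i)i^j$ has degree at most $2m-2$, and $c_ii^j$ is a non-zero constant multiple of $i^{2m-1+j}$. The restrictions therefore include all polynomials of degree at most $3m-2$. By interpolation, any set of at most $3m-1$ points of $\varphi(T_g)$ is affinely independent.

*The private elements.* Since $\ell\ge m$, we have $T_g\not\subseteq T_{g'}$ whenever $g'\ne g$. So every such $h_{g'}$ is positive near the barycentre of $\varphi(T_g)$. Choose the points $\varphi(w)$, $w\in W_g$, in $H_g$ and near this barycentre. Since $s\ge3m-1$, the previous paragraph lets us choose them so that $\varphi(S_g)$ contains $3m-1$ affinely independent points. Now $h_g$ vanishes on $\varphi(S_g)$ and is positive on the images of all other elements.

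*The remaining coordinates.* Set
$$x_b=(\gamma_\kappa(t_b),\varphi(b),u_b),\qquad u_b\in\mathbb R^{d-\kappa-3m+1},$$
and regard $h_g$ as a function of the middle block. We claim that for generic $t_b$ and $u_b$, every $S_g$ contains $d$ affinely independent points. Independence is expressed by the non-vanishing of a minor, which is a polynomial in these variables. It is therefore enough to find one good choice for each $g$ separately.

Take $3m-1$ elements of $S_g$ with affinely independent images under $\varphi$, and give them $t_b=0$ and $u_b=0$. Since $s\ge d$, we can take $d-3m+1$ further elements of $S_g$. Give $\kappa$ of them distinct non-zero parameters and $u_b=0$. Give the others $t_b=0$ and the distinct unit vectors as $u_b$. The vectors $(\gamma_\kappa(t_b),u_b)$ of these further elements are linearly independent. Hence all $d$ points are affinely independent, which proves the claim.

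A generic choice also has distinct parameters. Take $J=1$ and $h^{S_g}=h_g$. The core is all of $S_g$, and (M1)–(M4) hold. Every $h_g$ increases along the last coordinate of the middle block, so the model is upward. ∎

**Proof of Theorem 14.** From each set $S$ of the system, select $d+1$ elements of its padding $W_g$ and call them the *cluster* of $S$. This is possible because $d<p$. Let $U_S$ consist of the other $s-d-1$ elements of $S$.

Choose a number $t_b$ for every element $b$ outside all clusters, and a number $\theta_S$ for every $S$. We take all these numbers positive and distinct. Outside the clusters, put $x_b=\gamma_d(t_b)$.

Fix $S$ and a $(k,d)$-cover $(e_j,\tau_j)_{j\le J}$ of $U_S$. Applying Definition 13 to the empty set gives $2\le k+1\le J\le d-\kappa$. Define affine functions $h^S_j$ by
$$h^S_j(\gamma_d(t))=t^{\,e_j-2|\tau_j|-2}\,(t-\theta_S)^2\prod_{b\in\tau_j}(t-t_b)^2.$$
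The function $h^S_j$ vanishes on $\tau_j$ and at $\gamma_d(\theta_S)$. It is positive at all other points placed so far, and at $\gamma_d(\theta_{S'})$ for every $S'\ne S$.

The displayed polynomial is monic of degree $e_j$, and the $e_j$ are distinct and larger than $\kappa$. Replacing the $e_j$-th coordinate by $h^S_j$ for every $j$ is thus an invertible triangular change of affine coordinates. Write the new coordinates as
$$(y,h,u)\in\mathbb R^\kappa\times\mathbb R^J\times\mathbb R^{d-\kappa-J},$$
where $y$ still denotes the first $\kappa$ original coordinates. The point $\gamma_d(\theta_S)$ becomes $(\gamma_\kappa(\theta_S),0,u_0)$ for some $u_0$.

Give the elements of the cluster distinct parameters $t_b$ within $\varepsilon$ of $\theta_S$, and set $y=\gamma_\kappa(t_b)$ for each. Assign their other coordinates as follows.

1. For $\kappa+1$ elements, take $h=0$ and $u=u_0$.
2. For $d-\kappa-J$ elements, take $h=0$, and let $u-u_0$ run through $\varepsilon$ times the unit vectors.
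3. For the last $J$ elements $w_1,\dots,w_J$, take $u=u_0$, and let $h$ at $w_j$ be $\varepsilon$ times the $j$-th unit vector.

Do this for every $S$. For small $\varepsilon$, all parameters are distinct, and the functions of each set are positive on all other clusters. This gives (M1).

The $d-J+1$ points in items 1 and 2 are private and affinely independent, so they span the flat $\{h^S=0\}$. There are at least $\kappa+1\ge k+2$ of them. This gives (M2), and item 3 gives (M3).

For (M4), let $\sigma\subseteq S$ have at most $k$ elements, of which $i$ lie in $U_S$. At least $k-i+1$ indices $j$ satisfy $\sigma\cap U_S\subseteq\tau_j$, and at most $k-i$ indices satisfy $w_j\in\sigma$. Choose an index of the first kind that is not of the second. Then $h^S_j$ vanishes on $\sigma$.

In the original coordinates, consider the direction $(0,\dots,0,L^{\kappa+1},\dots,L^d)$. The derivative of each $h^S_j$ along it is a monic polynomial in $L$. All these derivatives are positive for large $L$, so the model is upward.

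Finally, let $k=1$ and $d\ge6$. Use all the degrees $e=5,\dots,d$, of which there are at least two. It remains only to cover every element by some $\tau_j$. The permitted sizes add up to
$$\sum_{e=5}^d\big(\lfloor e/2\rfloor-1\big)=\lfloor d^2/4\rfloor-d,$$
and this is at least $s-d-1$ when $s\le\lfloor d^2/4\rfloor+1$. ∎

**Proof of Theorem 15.** Put $r=\lfloor d/2\rfloor+1$. Since $d\le2m-1$, we have $r\le m$. We use two counting facts.

- We have $|V|\le cM$ with $c=m\ell^m$, since $0\le g(i)<m\ell^{m-1}M$.
- Any $r$ elements of $V$ lie in at most $M^{m-r}$ of the sets $T_g$. Indeed, the top $m-r$ coefficients of $g$ and its values at $r$ distinct points determine $g$.

*Part 1.* Suppose a $d$-polytope has the given graph, and identify its vertices with those of the graph. The vertex $v_{S_g}$ has neighbourhood $S_g$ and is not adjacent to the other apexes. By Lemma 10, some affine function is non-negative on $V$, vanishes on at least $d$ elements of $S_g$, and is positive on $V\setminus T_g$. At most $p$ of these zeros lie in $W_g$. So $\operatorname{conv}V$ has a face whose vertex set lies in $T_g$ and has at least $d-p$ elements.

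Since $d\ge2p+1$, we have $d-p\ge r$. Each face therefore arises from at most $M^{m-r}$ of the $M^m$ polynomials, and $\operatorname{conv}V$ has at least $M^r$ faces. Theorem 5 gives
$$M^r\le C_d\,(cM)^{r-1},$$
which is false for large $M$.

*Part 2.* Suppose a simplicial $(d-1)$-sphere has the given graph. A facet containing $v_{S_g}$ has $d-1$ vertices in $S_g$, and hence at least $d-1-p$ in $T_g$. Since $d\ge2p+3$, this number is at least $r$. As before, at least $M^r\ge(|V|/c)^r$ subsets of $V$ of size $r$ are faces.

By a theorem of Erdős [6], an $r$-uniform hypergraph on $n$ vertices has $o(n^r)$ edges if it contains no complete $r$-partite hypergraph with parts of size three. Since $|V|\ge M$, for large $M$ the sphere contains the join of $r$ three-point sets. By van Kampen's theorem [12], this join does not embed in a sphere of dimension at most $2r-2$. As $d-1\le2r-2$, we have a contradiction.

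Only finitely many values of $d$ are involved, so one threshold for $M$ serves for all of them. ∎

### A.3 Counterexample Results

**Proof of Corollary 16.** Take $k=1$, $p=d+1$, $m=d+2$ and $s=3d+9$, with $M$ large. For $d\ge15$ we have $s\le\lfloor d^2/4\rfloor+1$, so Theorem 14 gives a cell model in dimension $d$. Since $3m+3=s$, Theorem 12 gives one in dimension $3d+9$. Theorem 8 turns both into simplicial polytopes with graph $K_1(\mathcal H(p,m,s))$. Finally, $2p+1=2m-1=2d+3$, and Theorem 15 excludes this dimension. ∎

**Proof of Theorem 17.** Put $s=a_qN$. For $1\le i<q$, put
$$p_i=a_iN+1,\qquad m_i=\Big\lfloor\frac{a_{i+1}N-2k-1}{3}\Big\rfloor.$$
For large $N$ we have $m_i\ge2$ and $s\ge p_i+m_i$. Let $\mathcal H_i=\mathcal H(p_i,m_i,s)$, with $M$ large enough for Theorem 15, and let
$$K=K_k(\mathcal H_1\sqcup\dots\sqcup\mathcal H_{q-1}).$$

Fix $d=a_jN$. We show that every $\mathcal H_i$ has an upward cell model in dimension $d$.

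If $j>i$, then $3m_i+2k+1\le d\le s$, and Theorem 12 applies.

If $j\le i$, then $d<p_i$. By Theorem 14, it suffices to find a $(k,d)$-cover of a set $U$ with $|U|\le a_qN$. Split $U$ into $\beta=8ka_q$ blocks, each of size at most $N/(8k)+1$. Take as covering sets the $J=\binom\beta k$ unions of $k$ blocks, and assign to them the degrees $d,d-1,\dots,d-J+1$.

Each covering set $\tau$ satisfies $2|\tau|+2\le N/4+2k+2$. Since $d\ge N$ and $J$ does not depend on $N$, all the degree conditions hold for large $N$. A subset of $U$ with $u\le k$ elements meets at most $u$ blocks. It therefore lies in at least
$$\binom{\beta-u}{k-u}\ge k-u+1$$
of the unions, as required.

Proposition 9 and Theorem 8 now give part 1. Part 2 follows from Theorem 15, because
$$2p_i+1=2a_iN+3\qquad\text{and}\qquad 2m_i-1\ge\tfrac23a_{i+1}N-2k-3.\qquad∎$$
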